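# Dimension-Free Convergence and Superlinear Minibatch Speed-up of Projected SAGA

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected SAGA is known to adapt to the cone-restricted strong convexity of a constrained empirical risk. Its step size, however, is still set by the unrestricted smoothness constant, so the known complexity bounds grow linearly with the dimension $d$, whatever the batch size. We show that the unmodified algorithm also adapts to *cone-restricted smoothness*. For any convex constraint and any batch size, including one, a restricted smoothness condition gives global linear convergence at a rate in which $d$ does not appear. For the $\ell_1$ ball we then determine the best rate attainable with a constant step size. With an $s$-sparse solution, $n\gtrsim (s\log d)^2$ noiseless Gaussian measurements in high dimension, and batches of size $b\lesssim s\log d$, optimally tuned SAGA uses $\Theta\big(n\sqrt{s\log d/b}\big)$ component gradients per constant-factor reduction of the error. The parallel speed-up from minibatching is therefore of order $b^{3/2}$.

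## 1. Introduction

We study the constrained empirical risk minimization problem

$$x^\star\in\arg\min_{x\in\mathcal K}\Big\{f(x):=\frac1n\sum_{i=1}^n\ell_i(a_i^\top x)\Big\}.\tag{1}$$

Here $\mathcal K\subset\mathbb R^d$ is closed and convex, each $\ell_i$ is convex with a 1-Lipschitz derivative, and the $a_i$ are the rows of a matrix $A$. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal C$ for the closed cone generated by $\mathcal K-x^\star$.

### 1.1 Variance reduction and minibatches

Tang, Bach, Golbabaee and Davies (2017) analysed SAGA (Defazio et al., 2014) under a cone-restricted strong convexity parameter $\mu_c$. With fixed batches of size $b$, each $L_b$-smooth, and step size $1/(6L_b)$, they obtained the complexity

$$\mathcal O\Big(\Big(n+\frac{bL_b}{\mu_c}\Big)\log\frac1\epsilon\Big),\tag{2}$$

counted in component gradients. From this they inferred a parallel speed-up that is linear in $b$. Qu et al. (2017) give related results for regularized problems. Konečný et al. (2016), Gower et al. (2018) and Gazagnadou et al. (2019) study the choice of batch size in variance-reduced methods.

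These analyses measure smoothness over all of $\mathbb R^d$. For least squares with a standard Gaussian design, $bL_b\ge\|a_1\|^2\approx d$. Thus (2) is at least of order $d$ for every $b$, however structured the solution is.

### 1.2 Restricted smoothness and dimension-free rates

Full-gradient methods avoid this factor (Agarwal et al., 2012a; Oymak et al., 2015). So do sketching methods whose sketch size exceeds $\omega^2$, where $\omega$ is the Gaussian width of $\mathcal C$ (Pilanci and Wainwright, 2016). In both cases each step sees enough data to determine $x^\star$.

For small batches, dimension-free guarantees have been obtained by changing the algorithm. Examples are non-Euclidean updates (Agarwal et al., 2012b), hard thresholding (Li et al., 2016) and thresholding once per pass (Jeong and Needell, 2023). For SAGA itself, Poon et al. (2018) obtain local rates once the active manifold has been identified. Their non-degeneracy condition fails in noiseless sparse recovery.

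### 1.3 This work

We ask whether SAGA itself must pay for the dimension, and what its minibatch speed-up is when the step size is tuned for each batch size. The table gives the answers for least squares with a standard Gaussian design, $b\lesssim\omega^2$ and $\omega^4\lesssim n\le d$.

| Result | Setting | Step size | Component gradients per constant-factor reduction |
|---|---|---|---|
| Bound (2) | any convex $\mathcal K$ | $b/d$ | $\mathcal O(d)$ |
| Theorem 2.4 | any convex $\mathcal K$ | $b^2/(n\omega^2)$ | $\mathcal O(n\omega^2/b)$ |
| Theorem 4.3 | $\ell_1$ ball, noiseless, large $d$ | $b^{3/2}/(n\omega)$ | $\Theta(n\omega/\sqrt b)$ |

Our step sizes can exceed $1/L_b$ by an arbitrarily large factor. At such steps, the projection turns zero-mean gradient noise into a drift away from $x^\star$. The noise of SAGA is controlled by the distance travelled since the table entries were written, so the method has a speed limit. The upper bounds show that it converges below this limit. The lower bound shows that no constant step size can beat the limit.

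Full projected gradient descent costs $\mathcal O(n)$ per reduction in this setting, so the last row gives the order of the price of small batches. We do not determine whether $n\gtrsim\omega^4$ is necessary for $b=1$, whether the middle row is tight for some $\mathcal K$, or the optimal dependence on the conditioning of the design.

Throughout, $c$ and $C$ denote positive absolute constants, which we do not optimize.

## 2. SAGA under cone-restricted smoothness

### 2.1 The algorithm and the assumptions

Let $b$ divide $n$, and split the rows of $A$ into $m=n/b$ consecutive blocks $A_1,\dots,A_m$. Let $f_j$ be the average loss on block $j$.

---

**Algorithm 1** Minibatch SAGA (Tang et al., 2017, Algorithm 2)

**Inputs:** $x^0\in\mathcal K$ and a step size $\gamma>0$.

**Initialize:** $\phi_j=x^0$ for all $j$.

**for** $k=0,1,\dots$ **do**

1. Draw $j$ uniformly from $\{1,\dots,m\}$.
2. Set $G=\nabla f_j(x^k)-\nabla f_j(\phi_j)+\frac1m\sum_i\nabla f_i(\phi_i)$.
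3. Set $x^{k+1}=\mathcal P_{\mathcal K}(x^k-\gamma G)$ and $\phi_j=x^k$.

---

We use cone-restricted strong convexity only through its consequence

$$\langle\nabla f(x)-\nabla f(x^\star),x-x^\star\rangle\ge\mu_c\|x-x^\star\|^2,\qquad x\in\mathcal K.\tag{3}$$

**Definition 2.1** *The design is cone-restricted smooth with parameters $(L_c,L,\tau)$ if, for all $v,v'\in\mathcal C$ and all $j$,*

$$\frac1b\|A_jv\|^2\le L_c\|v\|^2,\qquad \frac1{\sqrt n}\|A(v-v')\|\le\sqrt L\,\|v-v'\|+\tau(\|v\|+\|v'\|).\tag{4}$$

*We take $\mu_c\le L\le L_c$, and put $\kappa=L/\mu_c$ and $\kappa_c=L_c/\mu_c$.*

The second inequality is a conic form of the restricted smoothness of Agarwal et al. (2012a). No curvature is required of an individual batch. In Sections 2 and 3 we assume (3), (4) and

$$\tau^2\le c_0^2\,\mu_c/\kappa_c,\tag{5}$$

where $c_0$ is a sufficiently small absolute constant. The constants $C,C_1,C_2$ in the proofs of these two sections do not depend on $c_0$.

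**Notation for the proofs.** Replacing $A$, $\ell_i(t)$ and $\gamma$ by $A/\sqrt L$, $\ell_i(\sqrt Lt)/L$ and $\gamma L$, we may assume $L=1$. Put

$$\mu=\mu_c,\qquad Q=\sqrt{L_c},\qquad p=\frac1m,\qquad\theta=\frac\gamma p,\qquad\sigma=\frac{c_0}{\sqrt{\kappa\kappa_c}}=\frac{c_0\mu}{Q}.$$

Then $\tau\le\sigma\le c_0$. We drop the iteration index and mark the next iterate by $+$. In one-step inequalities, $\mathbb E$ is conditional on the past. Let

$$h=x-x^\star,\quad H=\|h\|,\quad g=\nabla f(x)-\nabla f(x^\star),\quad F=\langle g,h\rangle,\quad\eta=G-\nabla f(x).$$

The linear function $\psi(v)=\langle\nabla f(x^\star),v\rangle$ is nonnegative on $\mathcal K-x^\star$. We use the seminorm

$$|y|_{\mathcal C}=\sup\{|\langle y,v\rangle|:v\in\mathcal C,\ \|v\|\le1\}.$$

We can write $g=A^\top u/n$ with $u_i=\ell_i'(a_i^\top x)-\ell_i'(a_i^\top x^\star)$. Since $u_i^2\le u_i\,a_i^\top h$,

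$$|\langle g,v\rangle|\le\sqrt F\,\|Av\|/\sqrt n\quad\text{for all }v\in\mathbb R^d,\qquad\mu H^2\le F\le4H^2.\tag{6}$$

Set $\tilde H=F/(\mu H)$, with $\tilde H=0$ if $h=0$. Then $\tilde H\ge H$ and $\sqrt F\le\sqrt\mu\,\tilde H$. Finally, put $X=\sigma H$ and $\tilde X=\sigma\tilde H$.

### 2.2 Two one-step estimates

The first estimate adapts the cone argument of Oymak et al. (2015).

**Lemma 2.2** *Let $\gamma\le1/2$ and $\rho=H-\frac{\gamma\mu}2\tilde H+\gamma|\eta|_{\mathcal C}$. Then $H_+\le\rho$ and $H_+^2+2\gamma\psi(h^+)\le\rho^2$.*

**Proof** Suppose $h\ne0$. For a unit vector $v\in\mathcal C$, put $\Delta=\|v-h/H\|$. By (4) and (6),

$$\begin{aligned}\langle h-\gamma g,v\rangle&\le H-\frac H2\Delta^2-\gamma\frac FH+\gamma\sqrt F(\Delta+2\tau)\\&\le H-\gamma\frac FH\Big(1-\frac\gamma2-\frac{2\tau}{\sqrt\mu}\Big)\le H-\frac{\gamma\mu}2\tilde H.\end{aligned}$$

The resulting bound also holds for $h=0$. The projection inequality $H_+^2\le\langle h-\gamma G,h^+\rangle$ now gives $H_+^2+\gamma\psi(h^+)\le\rho H_+$. By (6), $\rho\ge0$, and both claims follow. ∎

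The noise is controlled by the staleness of the table,

$$S^2=\frac1n\sum_j\|A_j(x-\phi_j)\|^2.$$

Indeed, $\eta$ is the centred version of a vector $A_j^\top\beta_j/b$ with $\|\beta_j\|\le\|A_j(x-\phi_j)\|$. Let $B$ be the largest squared norm of a column of any block. Then

$$\mathbb E|\eta|_{\mathcal C}^2\le4Q^2S^2,\qquad\mathbb E\|\eta\|_\infty^2\le4(B/b)S^2.\tag{7}$$

The second inequality of (4) cannot be applied directly to $S$, because each block has its own point $\phi_j$. We therefore compare all these points with one moving average,

$$z^0=h^0,\qquad z^+=z+p(h-z).$$

It lies in $\mathcal K-x^\star$, and $z^+$ is determined before $j$ is drawn. Define

$$D=\|h-z\|,\qquad R=\frac{\|A(h-z)\|}{\sqrt n},\qquad U^2=\frac1n\sum_j\|A_j(\phi_j-x^\star-z)\|^2.$$

**Lemma 2.3** *We have $S\le U+R$, $R\le2D+2X$, and $\mathbb EU_+^2\le(1-p/2)U^2+4pR^2$.*

**Proof** The first bound is the triangle inequality. By (4), $R\le D+\tau(2H+D)$, which gives the second. Each table point is replaced by $x$ with probability $p$, so

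$$\mathbb EU_+^2\le(1-p)(U+pR)^2+pR^2.$$

The third bound follows from $2UR\le U^2/2+2R^2$. ∎

### 2.3 Convergence for an arbitrary convex constraint

**Theorem 2.4** *Assume (3)–(5), and let $\gamma\le c_0b/(nL\kappa_c)$. For every $x^0\in\mathcal K$,*

$$\mathbb E\|x^k-x^\star\|^2\le\Big(1-\frac{\gamma\mu_c}4\Big)^k\Big[\|x^0-x^\star\|^2+\frac2L\big(f(x^0)-f(x^\star)\big)\Big].$$

**Remarks:**

- At the largest permitted step the complexity is $\mathcal O(n\kappa\kappa_c\log\frac1\epsilon)$. It involves no unrestricted smoothness constant.
- The data may be noisy, and $\nabla f(x^\star)$ need not vanish.

**Proof** The step size condition says that $\theta Q\le\sigma$. Lemma 2.2, convexity of the square and (7) give

$$\mathbb E\big[X_+^2+2\gamma\sigma^2\psi(h^+)\big]\le(1-\gamma\mu/2)X^2+8c_0^2\gamma\mu S^2.\tag{8}$$

We next bound the displacement $v=h^+-z^+$. The projection inequality gives $D_+^2\le\langle h-z^+-\gamma G,v\rangle$. Also,

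$$\|h-z^+\|=(1-p)D,\qquad\|z^+\|\le H+D,\qquad H_+\le D_++\|z^+\|.$$

By (4), (6) and the definition of $|\cdot|_{\mathcal C}$,

$$|\langle g+\eta,v\rangle|\le(4H+|\eta|_{\mathcal C})D_++(4\tau H+2|\eta|_{\mathcal C})(H+D).$$

Substituting and using $2tD_+\le t^2+D_+^2$, we get

$$D_+^2+2\gamma\psi(v)\le\big[(1-p)D+p\theta(4H+|\eta|_{\mathcal C})\big]^2+4p\theta(2\tau H+|\eta|_{\mathcal C})(H+D).$$

The expectation of the right side is at most

$$(1-p)D^2+p\big[32X^2+8c_0^2S^2+8(X+S)(X+c_0D)\big].$$

Put $Y^2=U^2+64D^2$. By Lemma 2.3, $S\le2(X+Y)$ and

$$\begin{aligned}\mathbb E\big[Y_+^2+128\gamma\psi(v)\big]&\le(1-p/2)Y^2+Cp(X+Y)(X+c_0Y)\\&\le(1-p/4)Y^2+C_1pX^2,\end{aligned}\tag{9}$$

where we take $C_1\ge16$.

The terms in $\psi$ telescope. With $P=\psi(z^+)\ge0$, we have

$$\gamma\psi(v)=\theta(P_+-P),\qquad\gamma\psi(h^+)=\gamma P+\theta(P_+-P).$$

Set $w=\theta\mu/(8C_1)$ and define the Lyapunov function

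$$\mathcal T=X^2+wY^2+\theta(2\sigma^2+128w)P.$$

The coefficient of $P$ is at most $2\sigma^2$. Adding $w$ times (9) to (8) yields

$$\mathbb E\mathcal T_+\le\mathcal T-\frac{3\gamma\mu}8X^2-\frac{pw}4Y^2-2\gamma\sigma^2P+64c_0^2\gamma\mu(X^2+Y^2).$$

Since $pw=\gamma\mu/(8C_1)$ and $\gamma\mu\le c_0p$, the right side is at most $(1-\gamma\mu/4)\mathcal T$ for small $c_0$. Initially $Y=0$ and $P=\psi(h^0)\le f(x^0)-f(x^\star)$. Iterating and dividing by $\sigma^2$ proves the theorem. ∎

## 3. A larger step size for the $\ell_1$ ball

We now assume that $d\ge8$, that $x^\star$ has exactly $s\ge1$ nonzero entries, and that

$$\mathcal K=\{x:\|x\|_1\le\|x^\star\|_1\},\qquad\nabla f(x^\star)=0.\tag{10}$$

Let $I$ be the support of $x^\star$, and put $v_0=-\operatorname{sign}(x^\star)/\sqrt s$. Then

$$\mathcal C=\{v:\|v_{I^c}\|_1\le\sqrt s\,\langle v_0,v\rangle\},$$

and $\|v\|_1\le2\sqrt s\|v\|$ on $\mathcal C$. We will replace $\kappa_c$ by $\sqrt{\kappa_c}$ by bounding the total distance over which thresholding can move the iterate.

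### 3.1 A potential for soft thresholding

Let $\mathsf S_t$ be soft thresholding at level $t$. Let $|y|_{(1)}\ge|y|_{(2)}\ge\cdots$ be the sorted absolute entries of $y$, padded with zeros. With $N=\lceil s/\sigma^2\rceil$, define the norms

$$|y|_k=\Big(\sum_{i\le k}|y|_{(i)}^2\Big)^{1/2},\qquad\Lambda(y)=\sum_{i\le N}\frac{|y|_{(i)}}{\sqrt{\max(i,s)}}.$$

The second is a truncated Lorentz norm. Directly from the definitions,

$$\Lambda(y)\le\min\Big\{\frac{\|y\|_1}{\sqrt s},\ 2\sqrt N\|y\|_\infty,\ 3\sqrt{N/s}\,|y|_s,\ \sqrt{1+\log(N/s)}\,|y|_N\Big\},\tag{11}$$

and $\|y\|\le|y|_N+\|y\|_1/\sqrt N$.

For every $v$, the vector $v+\|v\|_1v_0/\sqrt s$ lies in $\mathcal C$. Hence a $k$-sparse unit vector is a difference of two elements of $\mathcal C$ whose norms sum to at most $1+2\sqrt{k/s}$. Taking $k=s$, and then $k=N$ in (4) and (6), gives

$$|y|_s\le3|y|_{\mathcal C},\qquad|\nabla f(x)|_N\le5\sqrt F.\tag{12}$$

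**Lemma 3.1** *For all $y$ and $t\ge0$,*

$$|y-\mathsf S_ty|_N\le\Lambda(y)-\Lambda(\mathsf S_ty)+\sqrt s\,t.$$

**Proof** Let $k(u)=\min\{N,\#\{i:|y_i|>u\}\}$. Since $y-\mathsf S_ty=\int_0^t\operatorname{sign}(y)\mathbf 1_{|y|>u}\,du$, the left side is at most $\int_0^t\sqrt{k(u)}\,du$. On the other hand,

$$\Lambda(y)-\Lambda(\mathsf S_ty)=\int_0^t\sum_{i\le k(u)}\max(i,s)^{-1/2}\,du.$$

This integrand is at least $\sqrt{k(u)}$ when $k(u)\ge s$. Otherwise $\sqrt{k(u)}\le\sqrt s$. ∎

**Lemma 3.2** *For $x\in\mathcal K$ and $\zeta\in\mathbb R^d$, we can write $\mathcal P_{\mathcal K}(x+\zeta)=\mathsf S_t(x+\zeta)+r$ with $t\ge0$ and*

$$\max\{\sqrt s\,t,\ \|r\|,\ \Lambda(r)\}\le|\zeta|_s.$$

**Proof** The projection equals $\mathsf S_{t_0}(x+\zeta)$, where $t_0\ge0$ is the smallest level giving a point of $\mathcal K$. If $\sqrt s\,t_0\le|\zeta|_s$, take $t=t_0$ and $r=0$.

Otherwise take $t=|\zeta|_s/\sqrt s$ and $y=\mathsf S_t(x+\zeta)$. Entrywise, $|y|\le|x|+|\mathsf S_t\zeta|$, and $\mathsf S_t\zeta$ has at most $s$ nonzero entries. The projection equals $\mathsf S_{t_0-t}y=\mathcal P_{\mathcal K}(y)$. Clipping $y$ entrywise at $|x|$ gives a point of $\mathcal K$, so

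$$\|r\|=\operatorname{dist}(y,\mathcal K)\le\|\mathsf S_t\zeta\|\le|\zeta|_s.$$

Finally, $\|r\|_1=\|y\|_1-\|x^\star\|_1\le\|\mathsf S_t\zeta\|_1\le\sqrt s\,|\zeta|_s$. Now apply (11). ∎

### 3.2 The convergence analysis

Let $\Gamma\ge1$ be any number such that

$$\Lambda(\nabla f(x))\le\Gamma\sqrt{L\langle\nabla f(x),x-x^\star\rangle},\qquad x\in\mathcal K.$$

By (11) and (12), $\Gamma=\mathcal O(\sqrt{\log(2\kappa_c)})$ is always admissible.

**Theorem 3.3** *Assume (3)–(5), (10) and $sB\log d\le c_0^2\mu_cn$. If $\gamma\le c_0b/(n\Gamma L\sqrt{\kappa_c})$, then for every $x^0\in\mathcal K$,*

$$\mathbb E\|x^k-x^\star\|\le6\Big(1-\frac{\gamma\mu_c}4\Big)^k\|x^0-x^\star\|.$$

**Remarks:**

- The complexity is $\mathcal O(n\Gamma\kappa\sqrt{\kappa_c}\log\frac1\epsilon)$. For isotropic Gaussian designs we will show that $\Gamma=\mathcal O(1)$.
- No lower bound on the nonzero entries of $x^\star$ is needed, and the iterates need not identify its support.

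**Proof** The step size condition implies

$$\theta Q\le c_0,\qquad\theta\Gamma\sqrt F\le\tilde X,\qquad\theta\mu\le\sigma,\qquad N\theta^2\le2s/\mu.\tag{13}$$

**Part 1: a sequence without the additive noise.** We use a virtual iterate, in the spirit of Mania et al. (2017), driven by the same thresholds as the true one. By Lemma 3.2 with $\zeta=-\gamma G$, write $x^+=\mathsf S_t(x-\gamma G)+r$. Define $\bar x^0=x^0$ and

$$\delta=x-\bar x,\qquad\bar x^+=\mathsf S_t\big(\bar x+p\delta-\gamma\nabla f(x)\big)+r.$$

Soft thresholding is 1-Lipschitz in each coordinate. Hence $|\delta^+|\le|(1-p)\delta-\gamma\eta|$ entrywise, even though $t$ depends on the sampled batch.

Let $q=\log d\ge2$ and $V=\sqrt N\|\delta\|_q$. We use the standard smoothness inequality

$$\mathbb E\|y+\xi\|_q^2\le\|y\|_q^2+(q-1)\mathbb E\|\xi\|_q^2,$$

valid for fixed $y$ and centred $\xi$ (see Dümbgen et al., 2010). Together with $\|\cdot\|_q\le e\|\cdot\|_\infty$, (7) and (13), it gives

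$$\mathbb EV_+^2\le(1-p)V^2+60p\,\frac{sB\log d}{\mu n}S^2\le(1-p)V^2+60c_0^2pS^2.\tag{14}$$

**Part 2: the length of the virtual path.** Put $J=|\bar x^+-\bar x|_N$ and $\Pi=\Lambda(\bar x)-\Lambda(x^\star)$. We have $|\delta|_N\le V$ and $\Lambda(\delta)\le2V$. Lemmas 3.1 and 3.2, (12) and the triangle inequality give

$$J+\Pi_+\le\Pi+3pV+\gamma(5+\Gamma)\sqrt F+3\gamma|G|_s.$$

By (7) and (12), $\mathbb E|G|_s\le5\sqrt F+6QS$. Therefore

$$\mathbb E[J+\Pi_+]\le\Pi+p\,(3V+21\tilde X+18c_0S).\tag{15}$$

Also, by (11),

$$|\Pi|\le\Lambda(h)+\Lambda(\delta)\le2H+2V.\tag{16}$$

**Part 3: the staleness of the table.** Let $\bar D=|\bar x-x^\star-z|_N$. Since $\bar x-x^\star-z^+=(1-p)(\bar x-x^\star-z)-p\delta$,

$$\bar D_+\le(1-p)\bar D+pV+J.\tag{17}$$

Both $h$ and $z$ lie in $\mathcal C$, so

$$D\le|h-z|_N+\frac{\|h-z\|_1}{\sqrt N}\le\bar D+V+2\sigma(2H+D).$$

Thus $D\le2\bar D+2V+8X$, and Lemma 2.3 gives $R\le4\bar D+4V+18X$. Define

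$$\begin{aligned}Y^2&=X^2+U^2+400\bar D^2+(2000V)^2,\\ Z^2&=X^2+U_+^2+400\big((1-p)\bar D+pV\big)^2+(2000V_+)^2.\end{aligned}$$

Then $S\le20Y$ and $4R^2\le192(\bar D^2+V^2)+CX^2$. Lemma 2.3, (14) and convexity of the square imply

$$\mathbb EZ^2\le(1-p/2+Cc_0^2p)Y^2+CpX^2\le(1-p/4)Y^2+CpX^2.$$

Since $X\le Y$, concavity of the square root gives $\mathbb EZ\le(1-p/8)Y+CpX$.

By (17) and Lemma 2.2, $Y_+\le Z+20J+\sigma\gamma|\eta|_{\mathcal C}$. The last term has expectation at most $2c_0pS$. Add 20 times (15), and use $60V\le0.03Y$ and $X\le\tilde X$. For small $c_0$ this yields

$$\mathbb E[Y_++20\Pi_+]\le(1-p/16)Y+20\Pi+C_2p\tilde X,\tag{18}$$

where we take $C_2\ge10$.

**Part 4: the Lyapunov function.** Set $w=\theta\mu/(8C_2)$ and $\mathcal T=X+w(Y+20\Pi)$. By (13) and (16),

$$\tfrac12(X+wY)\le\mathcal T\le\tfrac32(X+wY).$$

Lemma 2.2 and (7) give $\mathbb EX_+\le X-\frac{\gamma\mu}2\tilde X+2c_0\gamma\mu S$. Adding $w$ times (18),

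$$\mathbb E\mathcal T_+\le\mathcal T-\frac{3\gamma\mu}8\tilde X-\frac{pw}{16}Y+40c_0\gamma\mu Y.$$

Here $pw=\gamma\mu/(8C_2)$ and $\gamma\mu\le c_0p$. For small $c_0$, it follows that

$$\mathbb E\mathcal T_+\le\mathcal T-\tfrac38\gamma\mu(X+wY)\le(1-\gamma\mu/4)\mathcal T.$$

Initially $Y=X$, so $\mathcal T\le3X$ at $k=0$. Since $X\le2\mathcal T$ at every step, the theorem follows. ∎

## 4. The optimal rate on Gaussian designs

We now take the squared loss $\ell_i(t)=\frac12(t-y_i)^2$. The next two lemmas are standard concentration estimates, proved in the appendix.

**Lemma 4.1** *Let the rows of $A$ be independent $\mathcal N(0,\Sigma)$ vectors, where the eigenvalues of $\Sigma$ lie in $[\nu,1]$. Let $\mathcal D$ be a deterministic cone, let $\mathbf g$ be a standard Gaussian vector, and let*

$$\omega\ge\max\Big\{\mathbb E\sup_{v\in\mathcal D,\ \|v\|\le1}|\langle\mathbf g,v\rangle|,\ \sqrt{\log n}\Big\}.$$

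*With probability at least $1-2e^{-2\omega^2}$, for every divisor $b$ of $n$ and whenever $\mathcal C\subset\mathcal D$, condition (4) holds with*

$$L=1,\qquad L_c=(1+C\omega/\sqrt b)^2,\qquad\tau=C\omega/\sqrt n.$$

*On this event, if $\tau\le\sqrt\nu/2$, then (3) holds with $\mu_c=\nu/4$. If in addition $\Sigma$ is the identity, then $|n^{-1}A^\top Ah-h|_{\mathcal C}\le8\tau\|h\|$ for all $h\in\mathcal C$.*

For $b\le\omega^2$ and $n\ge C\omega^4/(\nu^2b)$, Theorem 2.4 therefore gives the complexity

$$\mathcal O\Big(\frac{n\omega^2}{\nu^2b}\log\frac1\epsilon\Big).$$

The solution may depend on the data, as long as $\mathcal C\subset\mathcal D$. For an $s$-sparse solution on the boundary of an $\ell_1$ ball, with $n\le d$, we can take

$$\mathcal D=\{v:\|v\|_1\le2\sqrt s\|v\|\},\qquad\omega=4\sqrt{s\log d}.\tag{19}$$

From now on, $x^\star$ is a fixed vector with $s$ nonzero entries, $\mathcal K$ is the ball in (10), $A$ has independent standard Gaussian entries, and the responses are $Ax^\star$.

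**Lemma 4.2** *If $Cs\log d\le n\le d^{0.9}$, the following hold with probability at least $1-C/d$.*

*(a) For all $v\in\mathcal C$, $\|Av\|\le2\sqrt n\|v\|$ and $\|Av\|_1\ge n\|v\|/2$.*

*(b) For every $u\in\mathbb R^n$, at least $d^{0.95}$ indices $i\notin I$ satisfy $|(A^\top u)_i|\ge\frac14\sqrt{\log d}\,\|u\|$.*

Define the worst-case relative error of Algorithm 1, and a reference rate, by

$$\mathcal E_k(\gamma,b)=\sup_{x^0\in\mathcal K\setminus\{x^\star\}}\frac{\mathbb E\|x^k-x^\star\|}{\|x^0-x^\star\|},\qquad\lambda_b=\frac{b^{3/2}}{n\sqrt{s\log d}}.$$

The expectation is over the sampled batches, with $A$ fixed.

**Theorem 4.3** *Suppose that $C(s\log d)^2\le n\le d^{0.9}s^{-3/2}$. With probability at least $1-C/d$ over $A$, the following hold for every divisor $b$ of $n$ with $b\le c\,s\log d$.*

*(i) If $\gamma\le c\lambda_b$, then $\mathcal E_k(\gamma,b)\le6(1-\gamma/16)^k$ for all $k$.*

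*(ii) For every $\gamma>0$,*

$$\limsup_{k\to\infty}\mathcal E_k(\gamma,b)^{1/k}\ge1-290\lambda_b.$$

*(iii) If $\gamma\le1/8$, then $\mathcal E_k(\gamma,b)\ge(1-8\gamma)^k$ for all $k$.*

**Remarks:**

- By (i) and (ii), the best linear rate over all constant step sizes is $1-\Theta(\lambda_b)$. A constant-factor reduction costs $\Theta(1/\lambda_b)$ iterations, or $\Theta(n\sqrt{s\log d/b})$ component gradients. At the top of the range of $b$, this is a constant number of passes.
- By (iii), any step size of order $1/L_b$ costs $\Omega(d)$ component gradients per reduction. The dimension can be removed from (2) only by taking larger steps.
- Parts (ii) and (iii) remain valid when the lower bound on $n$ is weakened to $n\ge Cs\log d$.

**Proof**

**Part 1: the upper bound.** Apply Lemma 4.1 with (19). It gives $L=1$, $\mu_c=1/4$, $\kappa_c\le Cs\log d/b$ and $\tau^2\le Cs\log d/n$. Thus (5) holds.

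There are at most $n^2d\le d^3$ columns of blocks of consecutive rows. By Gaussian norm concentration and a union bound, $B\le C(b+\log d)$ for all $b$, with probability at least $1-1/d$. This gives $sB\log d\le c_0^2\mu_cn$.

Finally, by (11), (12) and Lemma 4.1,

$$\Lambda(\nabla f(x))\le\Lambda(h)+9\sqrt{N/s}\,|n^{-1}A^\top Ah-h|_{\mathcal C}\le\big(2+72\tau\sqrt{N/s}\big)H\le C\sqrt F,$$

because $\tau\sqrt{N/s}\le\sqrt2$. Hence $\Gamma=\mathcal O(1)$, and Theorem 3.3 proves (i).

**Part 2: reduction to the cone.** Work on the event of Lemma 4.2. Run Algorithm 1 with $x^\star+\mathcal C$ in place of $\mathcal K$, starting from $h^0=v_0$. This iteration is positively homogeneous in $h^0$, and there are finitely many index sequences of length $k$. The sets $\mathcal K$ and $x^\star+\mathcal C$ coincide near $x^\star$. So the first $k$ iterates from a sufficiently small positive multiple of $v_0$ agree for the two sets. Hence $\mathcal E_k\ge\mathbb EH_k$, where $H_k$ is now the error of the cone iteration.

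**Part 3: noise creates an outward drift.** Put $\chi=\langle v_0,h\rangle\ge0$ and $\Phi=\chi+H$, so that $H\le\Phi\le2H$. The projection onto $\mathcal C$ has a multiplier $t\ge0$ such that

$$h^+_{I^c}=\mathsf S_t\big((h-\gamma G)_{I^c}\big),\qquad\chi_+=\chi-\gamma\langle v_0,G\rangle+\sqrt s\,t.$$

Let $\hat h=h/H$, or $\hat h=0$ if $h=0$. Since $\hat h\in\mathcal C$, we have $H_+\ge\langle\hat h,h-\gamma G\rangle$. By Lemma 4.2(a), $|\langle v_0+\hat h,\nabla f(x)\rangle|\le8H$. Consequently

$$\mathbb E\Phi_+\ge\Phi-8\gamma H+\sqrt s\,\mathbb Et.\tag{20}$$

As $t\ge0$ and initially $\Phi=2$, this proves (iii).

Write $\gamma G=A^\top u$. For $i\notin I$ we have $|h_i^+|\ge|(A^\top u)_i|-|h_i|-t$. Average this over the indices in Lemma 4.2(b), and use $\|h_{I^c}\|_1\le\sqrt s\,\chi$ and its analogue for $h^+$. This gives

$$\sqrt s\,t\ge\tfrac14\sqrt{s\log d}\,\|u\|-\xi(\chi+\chi_+),\qquad\xi:=s\,d^{-0.95}.\tag{21}$$

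Let $\alpha_j=A_j(\phi_j-x^\star)$ and $\beta_j=A_jh-\alpha_j$, and put

$$M=\frac1{m\sqrt b}\sum_j\|\alpha_j\|,\qquad\bar S=\frac1{m\sqrt b}\sum_j\|\beta_j\|.$$

When batch $j$ is drawn, we can take block $j$ of $u$ to be $\frac\gamma n\big(A_jh+(m-1)\beta_j\big)$, and each other block $i$ to be $\gamma\alpha_i/n$. By Lemma 4.2(a),

$$\frac H2\le\frac1{m\sqrt b}\sum_j\|A_jh\|\le2H.\tag{22}$$

Since $m\ge2$, it follows that

$$\mathbb E\|u\|\ge\gamma\Big(\frac{\bar S}{2\sqrt b}-\frac{2\sqrt b}nH\Big).$$

Set $Q_b=\sqrt{s\log d/b}$, so that $\lambda_b=p/Q_b$. Combining the last bound with (20) and (21),

$$(1+\xi)\,\mathbb E\Phi_+\ge(1-\xi)\Phi-9\gamma H+\frac{\gamma Q_b}8\bar S.\tag{23}$$

**Part 4: fast convergence creates noise.** The table update and (22) give

$$M-p\bar S\le\mathbb EM_+\le(1-p)M+2pH,\qquad H\le2(M+\bar S).\tag{24}$$

Define $\Psi=M+(16\lambda_b/\gamma)\Phi$. Choose $c$ so that $Q_b\ge300$. By (23) and (24),

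$$\begin{aligned}(1+\xi)\,\mathbb E\Psi_+&\ge(1-\xi)\Psi+p\bar S-288\lambda_b(M+\bar S)\\&\ge(1-\xi-288\lambda_b)\Psi.\end{aligned}$$

The hypotheses force $d$ to be large, so $n\le d^{0.9}s^{-3/2}$ implies $\xi\le\lambda_b$. Therefore

$$\mathbb E\Psi_k\ge(1-290\lambda_b)^k\Psi_0,\qquad\Psi_0>0.\tag{25}$$

Suppose that (ii) fails. Since $290\lambda_b<p$, there is a number $\varrho\in(1-p,\,1-290\lambda_b)$ with $\mathbb EH_k=\mathcal O(\varrho^k)$. The upper bound on $\mathbb EM_+$ in (24) then gives $\mathbb EM_k=\mathcal O(\varrho^k)$. Hence $\mathbb E\Psi_k=\mathcal O(\varrho^k)$, which contradicts (25). ∎

## 5. Appendix

### 5.1 The proof for Lemma 4.1 (cone-restricted smoothness)

**Proof** We use the matrix deviation inequality (Liaw et al., 2017). For an $n'\times d$ standard Gaussian matrix $W$, a bounded set $T$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$\sup_{v\in T}\big|\|Wv\|-\sqrt{n'}\|v\|\big|\le C\Big(\mathbb E\sup_{v\in T}|\langle\mathbf g,v\rangle|+u\sup_{v\in T}\|v\|\Big).$$

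Let $\mathcal D_1$ be the intersection of $\mathcal D$ with the unit ball, including $0$. Take $T=\Sigma^{1/2}(\mathcal D_1-\mathcal D_1)$ and $u=2\omega$. By the Sudakov–Fernique inequality, the expectation on the right is at most $2\omega$.

Take a union bound over the at most $n^2$ blocks of consecutive rows. With the stated probability, every such block $A'$, with $n'$ rows, satisfies

$$\big|\|A'v\|-\sqrt{n'}\|\Sigma^{1/2}v\|\big|\le C\omega,\qquad v\in\mathcal D_1-\mathcal D_1.$$

Rescaling gives (4). It also gives $\|Ah\|/\sqrt n\ge(\sqrt\nu-\tau)\|h\|$ on $\mathcal C$, which implies (3).

If $\Sigma$ is the identity, then $|n^{-1}\|Av\|^2-\|v\|^2|\le5\tau$ on $\mathcal D_1-\mathcal D_1$. For unit vectors $v,v'\in\mathcal C$, apply this to $v$, $v'$ and $v-v'$. Polarization gives the last claim. ∎

### 5.2 The proof for Lemma 4.2 (properties used in the lower bound)

**Proof** The first inequality of (a) follows from Lemma 4.1 and (19). For the second, we use Lemma 2.1 of Plan and Vershynin (2014). For a subset $T$ of the unit sphere, with probability at least $1-2e^{-nu^2/2}$,

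$$\sup_{v\in T}\Big|\frac1n\|Av\|_1-\sqrt{2/\pi}\Big|\le\frac4{\sqrt n}\,\mathbb E\sup_{v\in T}|\langle\mathbf g,v\rangle|+u.$$

Take $T$ to be the set of unit vectors of $\mathcal C$, and $u=1/10$.

For (b), all columns of $A$ have norm at most $2\sqrt n$, except with probability $de^{-n/2}$. Take a net of the unit sphere of $\mathbb R^n$ with mesh $1/(2\sqrt n)$ and at most $(5\sqrt n)^n$ points. For a fixed net point $u$, the number of indices $i\notin I$ with

$$(A^\top u)_i\ge\tfrac14\sqrt{\log d}+1$$

is binomial with mean $d^{31/32-o(1)}$. This mean is at least $2d^{0.95}$ for large $d$. By the Chernoff bound, the count is below $d^{0.95}$ with probability at most $\exp(-d^{0.95}/4)$. Since $n\le d^{0.9}$, the union bound over the net has total probability at most $1/d$.

Moving from a net point to a nearby unit vector changes each coordinate of $A^\top u$ by at most 1. Homogeneity completes the proof. ∎
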